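\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\io}{\int_\Omega}
\DeclareMathOperator{\sgn}{sgn}

\title{A direct proof of the optimality condition for spatially sparse
optimization problems in fractional order Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lentz and Wachsmuth obtained a necessary optimality condition for a
time-dependent problem in which the control $u$ is dominated by a function $w$
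from a fractional Sobolev space, and $w$ is penalized by the
$L^p$-pseudo-norm, $0<p<1$. We give a short proof of their theorem that needs
no smoothing, penalization, or compactness. The multipliers are defined by
explicit formulas, and their properties follow by differentiating the objective
along one segment and one ray. They are the same multipliers as in the original
proof, and we recover their regularity. The same two variations also yield the
stationarity system for weak limit points of the associated iterative scheme.
\end{abstract}

\noindent\textbf{AMS classification.} 49K30, 49M20

\section{Introduction}

This paper is concerned with first-order conditions for a model of spatially
sparse control that was proposed by Lentz and Wachsmuth \cite{LW}. For a bounded
Lipschitz domain $\Omega\subset\R^d$, an interval $I=(0,T)$, and a fractional
Sobolev space $W$ on $\Omega$, the problem reads
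\begin{equation}\label{eq:prob}
 \min_{u\in L^2(I\times\Omega),\,w\in W}\ \Phi(u,w):=
 f(u)+\frac\alpha2\|u\|_{L^2(I\times\Omega)}^2+\frac\beta2\|w\|_W^2
 +\gamma\io|w|^p\dd x
\end{equation}
subject to
\begin{equation}\label{eq:constr}
 |u(t,x)|\le w(x)\quad\text{for a.a. }(t,x)\in I\times\Omega,
\end{equation}
where $\alpha,\beta,\gamma>0$ and $p\in(0,1)$. The last term of $\Phi$ favours
functions $w$ with small support, and \eqref{eq:constr} confines the control $u$
to this support at all times.

The central result of \cite{LW} is Theorem~4.9, a multiplier rule for local
solutions. Standard multiplier theorems do not apply, because the
$L^p$-pseudo-norm is neither convex nor locally Lipschitz continuous. The proof
in \cite{LW} smooths this term, penalizes \eqref{eq:constr}, and localizes the
problem. It then establishes strong convergence of the approximate solutions,
bounds the approximate multipliers, and identifies their limits. This takes
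eight preparatory results, and it relies on the compact embedding of $W$ into
$L^2(\Omega)$ and on a truncation inequality in $W$.

We prove the same theorem from two variations of a local solution
$(\bar u,\bar w)$:
\begin{itemize}
 \item moving $\bar u$ while $\bar w$ is kept fixed, which does not change the
 non-smooth term,
 \item multiplying $(\bar u,\bar w)$ by $\tau>0$, which preserves
 \eqref{eq:constr} and multiplies the non-smooth term by $\tau^p$.
\end{itemize}
In both cases the objective becomes a differentiable function of one real
variable. The two resulting scalar conditions turn out to be equivalent to the
whole optimality system. The complete proof consists of Lemma~\ref{lem:mult} and
Theorem~\ref{thm:main}.

We comment on earlier work and on the origin of the ingredients. The smoothing
used in \cite{LW} comes from Ito and Kunisch \cite{IK}. Antil and Wachsmuth
\cite[Theorem~5.7]{AW} used it to derive the optimality condition for the
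stationary problem without constraints. Later, Lentz \cite{L} refined that
condition by means of capacitary measures, and Antil and Lentz \cite{AL} built a
trust-region method on the same smoothing. We have not been able to consult the
thesis \cite{Lthesis}. For subdifferentials of the $L^p$-pseudo-norm on Lebesgue
spaces, see \cite{MW}.

Each of our two ingredients is classical. Multipliers for box constraints with
fixed bounds are commonly obtained as the positive and negative parts of the
gradient, see \cite[Section~2.8]{T}. Differentiation along rays underlies the
method of Nehari \cite{N}, and its coordinatewise version is the scaled
first-order condition of Chen, Xu, and Ye \cite{CXY} for $\ell^p$-problems in
$\R^n$. Our contribution is the observation that together they give the theorem
of \cite{LW} in full, although the bound $w$ is itself an unknown.

Section~\ref{sec:spaces} recalls the possible choices of $W$. The optimality
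condition is proven in Section~\ref{sec:oc}, where we also derive the regularity
of solutions and multipliers without approximating the problem. In
Section~\ref{sec:algo} we apply the method to the iterative scheme of \cite{LW}.
None of the proofs relies on a result of \cite{LW} or \cite{AW}.

\subsection*{Notation}
We write $U:=L^2(I\times\Omega)$ and identify $U^*$ with $U$, so that
$f'(u)\in U$. Functions on $\Omega$ are regarded as functions on $I\times\Omega$
that do not depend on time. Inner products and duality pairings are written as
$(\cdot,\cdot)_V$ and $\langle\cdot,\cdot\rangle_V$. We set $v_+:=\max(v,0)$,
$v_-:=\min(v,0)$, and $\sgn0:=0$. The admissible set
\[
 K:=\{(u,w)\in U\times W:\ |u|\le w\text{ a.e. on }I\times\Omega\}
\]
is a closed convex cone. A local solution is a local minimizer of $\Phi$ on $K$
with respect to the norm of $U\times W$. Finally, $I_C$ is the indicator
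function of $C:=\{v\in U:\ v\ge0\}$. Its convex subdifferential at $v\in C$ is
\[
 \partial I_C(v)=\{\mu\in U:\ \mu\le0,\ (\mu,v)_U=0\}.
\]

\section{Fractional Sobolev spaces}\label{sec:spaces}

For the optimality condition, $W$ can be any Hilbert space that is continuously
embedded in $L^2(\Omega)$. The further properties listed in this section enter
only in Sections~\ref{sec:reg} and~\ref{sec:algo}.

Let $s\in(0,1)$. Following \cite{LW}, we take for $W$ one of these spaces:
\begin{itemize}
 \item the space $H^s(\Omega)$ of all $w\in L^2(\Omega)$ for which
 \[
  \|w\|_{H^s(\Omega)}^2:=\io w^2\dd x+\frac{c_{d,s}}2\io\io
  \frac{(w(x)-w(y))^2}{|x-y|^{d+2s}}\dd y\dd x
 \]
 is finite, where $c_{d,s}>0$ is a normalization constant,
 \item the closure $H^s_0(\Omega)$ of $C_c^\infty(\Omega)$ in $H^s(\Omega)$,
 \item the subspace $\tilde H^s(\Omega)$ of $H^s(\R^d)$ of functions that vanish
 outside $\Omega$,
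 \item the spectral space $\mathbb H^s(\Omega)$ with norm
 $\|(-\Delta_D)^{s/2}w\|_{L^2(\Omega)}$, where $\Delta_D$ is the Dirichlet
 Laplacian.
\end{itemize}
All of them embed compactly into $L^2(\Omega)$. For the first three this follows
from \cite[Theorem~7.1]{DPV}, and for the last one from the compactness of
$\Delta_D^{-1}$. In each case there are measurable $J,\kappa\ge0$ such that
\begin{equation}\label{eq:kernel}
 (w,z)_W=\io\io(w(x)-w(y))(z(x)-z(y))J(x,y)\dd y\dd x+\io\kappa wz\dd x,
\end{equation}
see \cite[Section~2]{CS} for the spectral space. This implies the following
well-known property of truncations.

\begin{lemma}\label{lem:trunc}
Let $w\in W$, $-\infty\le a\le0\le b\le\infty$, and $z:=\max(a,\min(w,b))$. Then
$z\in W$ and $\|z\|_W^2\le(w,z)_W$. In particular, $\|z\|_W\le\|w\|_W$.
\end{lemma}
\begin{proof}
We have $z^2\le wz\le w^2$ and
\[
 (z(x)-z(y))^2\le(w(x)-w(y))(z(x)-z(y))\le(w(x)-w(y))^2 .
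\]
By \eqref{eq:kernel}, the claimed inequality holds whenever $z\in W$. For
$H^s(\Omega)$ and $\tilde H^s(\Omega)$, these estimates also show $z\in W$. The
other two spaces contain $H^1_0(\Omega)$ as a dense subspace, which is stable
under truncation. Choose $w_n\in H^1_0(\Omega)$ with $w_n\to w$ in $W$. The
truncations $z_n$ of $w_n$ satisfy $\|z_n\|_W\le\|w_n\|_W$ and converge to $z$
in $L^2(\Omega)$. Hence $z\in W$.
\end{proof}

\section{Necessary optimality condition}\label{sec:oc}

In this section, $(\bar u,\bar w)$ is a point of $K$. The only assumption on
$f\colon U\to\R$ is that it is Fr\'echet differentiable at $\bar u$.

\subsection{Explicit multipliers}

Put $\bar g:=f'(\bar u)+\alpha\bar u\in U$. We define $\bar\mu^1,\bar\mu^2\in U$
and $\bar\lambda\in W^*$ by
\begin{equation}\label{eq:mult}
 \bar\mu^1:=\bar g_-,\qquad \bar\mu^2:=-\bar g_+,\qquad
 \gamma\langle\bar\lambda,z\rangle_W:=(|\bar g|,z)_U-\beta(\bar w,z)_W
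 \quad\forall z\in W.
\end{equation}

\begin{lemma}\label{lem:mult}
Suppose that
\begin{equation}\label{eq:A}
 (\bar g,\bar u)_U+(|\bar g|,\bar w)_U\le0.
\end{equation}
Then the multipliers \eqref{eq:mult} satisfy
\begin{equation}\label{eq:stat}
 f'(\bar u)v+\alpha(\bar u,v)_U+\beta(\bar w,z)_W
 +\gamma\langle\bar\lambda,z\rangle_W
 +(\bar\mu^1,z-v)_U+(\bar\mu^2,z+v)_U=0
\end{equation}
for all $(v,z)\in U\times W$, as well as
\begin{gather}
 \bar\mu^1\in\partial I_C(\bar w-\bar u),\qquad
 \bar\mu^2\in\partial I_C(\bar w+\bar u),\label{eq:compl}\\
 \gamma\langle\bar\lambda,\bar w\rangle_W
 =-(\bar g,\bar u)_U-\beta\|\bar w\|_W^2.\label{eq:pair}
\end{gather}
\end{lemma}
\begin{proof}
Since $\bar\mu^1-\bar\mu^2=\bar g$ and $\bar\mu^1+\bar\mu^2=-|\bar g|$, we have
\[
 (\bar\mu^1,z-v)_U+(\bar\mu^2,z+v)_U=-(\bar g,v)_U-(|\bar g|,z)_U .
\]
By the definition of $\bar g$ and $\bar\lambda$, this is \eqref{eq:stat}. For
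$(v,z)=(\bar u,\bar w)$, both terms on the left are non-positive, because
$\bar\mu^i\le0$ and $\bar w\pm\bar u\ge0$. The right-hand side is non-negative by
\eqref{eq:A}. So both terms on the left vanish, which is \eqref{eq:compl}. The
right-hand side vanishes as well, which gives \eqref{eq:pair}.
\end{proof}

\subsection{Two variations}

The next result is \cite[Theorem~4.9]{LW}, now with explicit multipliers.

\begin{theorem}\label{thm:main}
If $(\bar u,\bar w)$ is a local solution of \eqref{eq:prob}--\eqref{eq:constr},
then $\bar\lambda\in W^*$ and $\bar\mu^1,\bar\mu^2\in U$ from \eqref{eq:mult}
satisfy \eqref{eq:stat} for all $(v,z)\in U\times W$, the inclusions
\eqref{eq:compl}, and
\begin{equation}\label{eq:lambda}
 \langle\bar\lambda,\bar w\rangle_W=p\io|\bar w|^p\dd x .
\end{equation}
\end{theorem}
\begin{proof}
Let $v:=-\sgn(\bar g)\,\bar w$. Then $(v,\bar w)\in K$, and by convexity
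$(\bar u+\tau(v-\bar u),\bar w)\in K$ for $\tau\in[0,1]$. The right derivative of
$\Phi$ along this segment at $\tau=0$ is non-negative, that is,
\[
 0\le(\bar g,v-\bar u)_U=-(|\bar g|,\bar w)_U-(\bar g,\bar u)_U .
\]
This is \eqref{eq:A}, so Lemma~\ref{lem:mult} yields
\eqref{eq:stat}--\eqref{eq:pair}.

Since $K$ is a cone, the function
\[
 \tau\mapsto\Phi(\tau\bar u,\tau\bar w)=f(\tau\bar u)
 +\frac{\tau^2}2\bigl(\alpha\|\bar u\|_U^2+\beta\|\bar w\|_W^2\bigr)
 +\tau^p\gamma\io|\bar w|^p\dd x,\qquad\tau>0,
\]
has a local minimum at $\tau=1$. It is differentiable there, and therefore
\begin{equation}\label{eq:B}
 (\bar g,\bar u)_U+\beta\|\bar w\|_W^2+\gamma p\io|\bar w|^p\dd x=0 .
\end{equation}
Inserting this into \eqref{eq:pair} gives \eqref{eq:lambda}.
\end{proof}

We add two comments. First, the optimality system contains no more information
than \eqref{eq:A} and \eqref{eq:B}. Indeed, let $(\lambda,\mu^1,\mu^2)$ be any
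triple that satisfies \eqref{eq:stat}, \eqref{eq:compl}, and \eqref{eq:lambda}.
The choice $(v,z)=(\bar u,\bar w)$ gives \eqref{eq:B}. The choice $z=0$ gives
$\bar g=\mu^1-\mu^2$, so that $|\bar g|\le-\mu^1-\mu^2$ and
\[
 (\bar g,\bar u)_U+(|\bar g|,\bar w)_U
 \le-(\mu^1,\bar w-\bar u)_U-(\mu^2,\bar w+\bar u)_U=0 .
\]

Second, \eqref{eq:mult} are exactly the multipliers constructed in \cite{LW}.
There, $\bar\mu^1$ and $\bar\mu^2$ are weak limits of
$\mu_k^1=\epsilon_k^{-1}(w_k-u_k)_-$ and $\mu_k^2=\epsilon_k^{-1}(w_k+u_k)_-$,
where the approximate solutions satisfy $w_k\ge0$, $u_k\to\bar u$ in $U$, and
\[
 \mu_k^1-\mu_k^2=f'(u_k)+\alpha u_k+u_k-\bar u\to\bar g\quad\text{in }U.
\]
As $\mu_k^i\le0$ and $\mu_k^1\mu_k^2=0$, it follows that $\mu_k^1\to\bar g_-$ and
$\mu_k^2\to-\bar g_+$. Equation \eqref{eq:stat} then determines $\bar\lambda$.

\subsection{Regularity results}\label{sec:reg}

The approximation in \cite{LW} serves a second purpose: it is used to show that
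$\bar w$ is bounded and that $\bar\lambda$ is a measure
\cite[Theorems~4.11 and~4.13]{LW}. It can be avoided here too. We need one more
variation, which lowers $\bar w$, in the spirit of the proof that minimizers of
free boundary problems are subsolutions \cite{AC}. In this subsection,
$(\bar u,\bar w)$ is a local solution.

\begin{lemma}\label{lem:sign}
We have $\langle\bar\lambda,z\rangle_W\ge0$ for all $z\in W$ with $z\ge0$.
\end{lemma}
\begin{proof}
For $\tau>0$, let $w_\tau:=(\bar w-\tau z)_+$ and
$u_\tau:=\max(-w_\tau,\min(\bar u,w_\tau))$. By Lemma~\ref{lem:trunc} and
$|\bar u|\le\bar w$, we have $(u_\tau,w_\tau)\in K$ and
\[
 \|w_\tau\|_W\le\|\bar w-\tau z\|_W,\qquad
 |u_\tau-\bar u|\le\bar w-w_\tau\le\tau z .
\]
For $\tau\searrow0$ this gives $u_\tau\to\bar u$ in $U$,
$w_\tau\rightharpoonup\bar w$ in $W$, and $\limsup\|w_\tau\|_W\le\|\bar w\|_W$.
Hence $w_\tau\to\bar w$ in $W$. Using $0\le w_\tau\le\bar w$, we find for small
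$\tau$
\[
 0\le\Phi(u_\tau,w_\tau)-\Phi(\bar u,\bar w)
 \le\tau(|\bar g|,z)_U+o(\tau)
 +\frac\beta2\bigl(\|\bar w-\tau z\|_W^2-\|\bar w\|_W^2\bigr).
\]
The right-hand side equals $\tau\gamma\langle\bar\lambda,z\rangle_W+o(\tau)$.
\end{proof}

\begin{theorem}
Let $r>1$ and $2<q<\infty$ satisfy $\frac1r+\frac2q<1$ and
$W\hookrightarrow L^q(\Omega)$. If $h:=\int_I|f'(\bar u)(t,\cdot)|\dd t$ belongs
to $L^r(\Omega)$, then $\bar w\in L^\infty(\Omega)$ and
$\bar u\in L^\infty(I\times\Omega)$.
\end{theorem}
\begin{proof}
The function $\bar g\bar u+|\bar g|\bar w$ is non-negative, so it vanishes by
\eqref{eq:A}. Thus $\bar g\bar u\le0$ and $\bar g^2\le\bar gf'(\bar u)$, which
shows $|\bar g|\le|f'(\bar u)|$. For $m\ge0$, let $A_m:=\{\bar w>m\}$ and
$z:=\bar w-\min(\bar w,m)$. Lemma~\ref{lem:trunc} gives $z\in W$ and
$(\bar w-z,z)_W\ge0$. With Lemma~\ref{lem:sign} and H\"older's inequality we get
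\[
 \beta\|z\|_W^2\le\beta(\bar w,z)_W\le\io hz\dd x
 \le\|h\|_{L^r(\Omega)}\|z\|_{L^q(\Omega)}|A_m|^{1-\frac1r-\frac1q}.
\]
By the embedding, there is $c>0$ such that
$(n-m)^q|A_n|\le\|z\|_{L^q(\Omega)}^q\le c|A_m|^\theta$ for all $n>m\ge0$, where
$\theta:=q-\frac qr-1>1$. Stampacchia's lemma \cite[Chapter~II, Lemma~B.1]{KS}
states that a non-negative, non-increasing function $m\mapsto|A_m|$ with this
property vanishes for some finite $m$. Hence $|\bar u|\le\bar w\le m$.
\end{proof}

\begin{theorem}
For all $z\in W\cap L^\infty(\Omega)$ we have
\[
 \gamma|\langle\bar\lambda,z\rangle_W|
 \le\|\bar g\|_{L^1(I\times\Omega)}\|z\|_{L^\infty(\Omega)} .
\]
On $W\cap C_0(\Omega)$, the functional $\bar\lambda$ is represented by a unique
non-negative measure in $C_0(\Omega)^*$.
\end{theorem}
\begin{proof}
Let $z\in W$ with $|z|\le1$, and put $z_n:=\min(z+n\bar w,1)$ for $n\in\N$. Then
$z\le z_n\le1$. By Lemma~\ref{lem:trunc}, $z_n\in W$ and
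$n(\bar w,z_n)_W\ge\|z_n\|_W^2-(z,z_n)_W\ge-\frac14\|z\|_W^2$. Now
Lemma~\ref{lem:sign} and \eqref{eq:mult} imply
\[
 \gamma\langle\bar\lambda,z\rangle_W\le\gamma\langle\bar\lambda,z_n\rangle_W
 \le\|\bar g\|_{L^1(I\times\Omega)}+\frac\beta{4n}\|z\|_W^2 .
\]
Letting $n\to\infty$ and replacing $z$ by $-z$ proves the estimate. Since
$C_c^\infty(\Omega)\subset W$ is dense in $C_0(\Omega)$, the second claim follows
from the Riesz representation theorem and Lemma~\ref{lem:sign}.
\end{proof}

\section{Iterative scheme}\label{sec:algo}

The convergence analysis in \cite[Section~5]{LW} penalizes every subproblem of
the algorithm in order to obtain bounded sequences of multipliers. In view of
Lemma~\ref{lem:mult}, it is enough to pass to the limit in two scalar relations.
We use the following hypotheses, all of which are imposed in \cite{LW}.

\begin{assumption}\label{ass}
The function $f$ is Fr\'echet differentiable and has a continuous affine
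minorant. Its derivative is Lipschitz continuous on bounded sets and maps weakly
convergent sequences in $U$ to strongly convergent ones.
\end{assumption}

Here it is understood that $u_k\rightharpoonup u$ implies $f'(u_k)\to f'(u)$. For
$\epsilon>0$, let $\psi_\epsilon(t):=t^{p/2}$ if $t\ge\epsilon^2$, and
$\psi_\epsilon(t):=\frac p2\epsilon^{p-2}t+(1-\frac p2)\epsilon^p$ if
$0\le t<\epsilon^2$. This function is non-negative, concave, and continuously
differentiable. It is non-decreasing in $\epsilon$, since
$\partial_\epsilon\psi_\epsilon(t)=p(1-\frac p2)\epsilon^{p-3}(\epsilon^2-t)_+$.

\begin{algo}[\cite{LW}]\label{alg}
Fix $L>0$, $b>1$, positive numbers $\epsilon_k\searrow0$, and
$(u_0,w_0)\in U\times W$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
 \item Put $a_k:=2\psi_{\epsilon_k}'(w_k^2)=p\max(\epsilon_k,|w_k|)^{p-2}$. For
 $\ell>0$, denote by $(u_k^\ell,w_k^\ell)$ the minimizer on $K$ of the strongly
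 convex quadratic function
 \[
  \varphi_k^\ell(u,w):=f'(u_k)(u-u_k)+\frac\ell2\|u-u_k\|_U^2
  +\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2
  +\frac\gamma2\io a_k(w^2-w_k^2)\dd x.
 \]
 \item Let $L_k$ be the first of the numbers $\ell=L,Lb,Lb^2,\dots$ for which
 \begin{equation}\label{eq:test}
  f(u_k^\ell)\le f(u_k)+f'(u_k)(u_k^\ell-u_k)+\ell\|u_k^\ell-u_k\|_U^2,
 \end{equation}
 and set $(u_{k+1},w_{k+1}):=(u_k^{L_k},w_k^{L_k})$.
\end{enumerate}
\end{algo}

The next lemma is the usual descent argument, as in \cite{AW,LW}. We include its
proof to keep the paper self-contained.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, let $(u_k,w_k,L_k)$ be generated by
Algorithm~\ref{alg}. Then this sequence is bounded in $U\times W\times\R$, and
$\|u_{k+1}-u_k\|_U+\|w_{k+1}-w_k\|_W\to0$.
\end{lemma}
\begin{proof}
Let $k\ge1$, so that $(u_k,w_k)\in K$, and set
\[
 R_k(u,w):=\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2
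 +\gamma\io\psi_{\epsilon_k}(w^2)\dd x,\qquad E_k:=f(u_k)+R_k(u_k,w_k).
\]
By strong convexity and minimality,
\[
 \varphi_k^\ell(u_k^\ell,w_k^\ell)+\frac{\alpha+\ell}2\|u_k^\ell-u_k\|_U^2
 +\frac\beta2\|w_k^\ell-w_k\|_W^2\le\varphi_k^\ell(u_k,w_k).
\]
Concavity gives
$\psi_{\epsilon_k}(w^2)\le\psi_{\epsilon_k}(w_k^2)+\frac12a_k(w^2-w_k^2)$, and
hence
\begin{equation}\label{eq:descent}
 f'(u_k)(u_k^\ell-u_k)+R_k(u_k^\ell,w_k^\ell)
 +\Bigl(\ell+\frac\alpha2\Bigr)\|u_k^\ell-u_k\|_U^2
 +\frac\beta2\|w_k^\ell-w_k\|_W^2\le R_k(u_k,w_k).
\end{equation}
Taking $\ell=L_k$ and using \eqref{eq:test} and $R_{k+1}\le R_k$, we obtain
\[
 E_{k+1}+\frac\alpha2\|u_{k+1}-u_k\|_U^2+\frac\beta2\|w_{k+1}-w_k\|_W^2\le E_k .
\]
The affine minorant yields a constant $c$ with
$f(u)\ge-c-\frac\alpha4\|u\|_U^2$, so that $E_k\ge\frac12R_k(u_k,w_k)-c$.
Consequently, $(E_k)$ converges, the increments tend to zero, and
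$R_k(u_k,w_k)$ is bounded. Then $(u_k)$, $(w_k)$, and $(f'(u_k))$ are bounded as
well.

From \eqref{eq:descent} we also get
$\frac\alpha2\|u_k^\ell-u_k\|_U^2\le
R_k(u_k,w_k)+\|f'(u_k)\|_U\|u_k^\ell-u_k\|_U$. So a single ball contains $u_k$
and $u_k^\ell$ for all $k\ge1$ and $\ell>0$. If $M$ is a Lipschitz constant of
$f'$ on this ball, then \eqref{eq:test} holds for all $\ell\ge M$ by the mean
value theorem. Thus $L_k\le\max(L,bM)$.
\end{proof}

We can now prove the stationarity system of \cite[Section~5]{LW}. As in that
paper, it differs from the system in Theorem~\ref{thm:main} in that
\eqref{eq:lambda} becomes an inequality.

\begin{theorem}
Under Assumption~\ref{ass}, let $(\bar u,\bar w)$ be the weak limit in
$U\times W$ of a subsequence of iterates of Algorithm~\ref{alg}. Then
$(\bar u,\bar w)\in K$, and the multipliers \eqref{eq:mult} satisfy
\eqref{eq:stat} for all $(v,z)\in U\times W$, the inclusions \eqref{eq:compl},
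and
\[
 \langle\bar\lambda,\bar w\rangle_W\ge p\io|\bar w|^p\dd x .
\]
\end{theorem}
\begin{proof}
All limits are taken along the subsequence. The set $K$ is weakly closed, so it
contains $(\bar u,\bar w)$. By Lemma~\ref{lem:descent}, $(u_{k+1},w_{k+1})$ has
the same weak limit. By the compact embedding, $w_k$ and $w_{k+1}$ converge to
$\bar w$ in $L^2(\Omega)$, and after a further extraction also almost
everywhere. Let
\[
 g_k:=f'(u_k)+L_k(u_{k+1}-u_k)+\alpha u_{k+1}
\]
be the gradient of $\varphi_k^{L_k}$ with respect to $u$ at $(u_{k+1},w_{k+1})$.
Lemma~\ref{lem:descent} and Assumption~\ref{ass} give
$g_k-\alpha u_{k+1}\to f'(\bar u)$ in $U$. Since the norm is weakly lower
semicontinuous, it follows that
\begin{equation}\label{eq:gk}
 g_k\rightharpoonup\bar g\ \text{ in }U,\qquad
 \liminf\,(g_k,u_{k+1})_U\ge(\bar g,\bar u)_U .
\end{equation}

We apply the two variations to the minimizer $(u_{k+1},w_{k+1})$ of
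$\varphi_k^{L_k}$. Moving $u_{k+1}$ towards $-\sgn(\bar g)\,w_{k+1}$ shows
\[
 (g_k,u_{k+1})_U+(g_k,\sgn(\bar g)\,w_{k+1})_U\le0 .
\]
By \eqref{eq:gk} and the strong convergence of $w_{k+1}$ in $L^2(\Omega)$, this
gives \eqref{eq:A} in the limit. Hence \eqref{eq:stat}--\eqref{eq:pair} hold by
Lemma~\ref{lem:mult}. Scaling $(u_{k+1},w_{k+1})$ shows
\[
 (g_k,u_{k+1})_U+\beta\|w_{k+1}\|_W^2+\gamma\io a_kw_{k+1}^2\dd x=0 .
\]
The integrand is non-negative and converges to $p\bar w^p$ almost everywhere on
$\{\bar w>0\}$. Fatou's lemma, \eqref{eq:gk}, and weak lower semicontinuity of
the norm of $W$ imply
\[
 (\bar g,\bar u)_U+\beta\|\bar w\|_W^2+\gamma p\io|\bar w|^p\dd x\le0 .
\]
Together with \eqref{eq:pair}, this is the claimed inequality.
\end{proof}

\end{document}
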